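\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\Exp}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\betah}{\hat{\beta}}
\newcommand{\betad}{\hat{\beta}_{\mathrm{d}}}
\newcommand{\tauh}{\hat{\tau}}
\newcommand{\saw}[1]{(\!(#1)\!)}

\title{\Large Equivariant Passing--Bablok regression on rounded data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Passing--Bablok regression is the customary way to compare two measurement methods, and its equivariant version can be computed on very large samples. Its confidence intervals are derived for exact readings, whereas instruments report multiples of a step $h$. We determine the effect of this rounding for $n$ independent and identically distributed observations from the Passing--Bablok model, with a smooth, polynomially decaying density and a slope in a fixed compact interval. For a small fixed step and almost every slope, the analytical and the bootstrap interval both collapse to a single wrong rational number as $n$ grows. When $h\to0$, they keep their level uniformly in the slope if and only if $nh^2\to0$, and for a slope drawn from a density if and only if $nh^4\log^2(1/h)\to0$. At the second threshold the estimation error acquires a Cauchy component. We then propose a dithered estimator which runs in $\OO(n\log(n))$ expected time. For densities with $s$ derivatives its error is $\OO(n^{-1/2}+h^{s+1})$, without knowledge of $s$, and no estimator has a better worst-case rate. As long as $nh^{2s+2}\to0$, it reproduces to first order the estimate and the intervals that the unrounded data would have given.
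\end{abstract}

\clearpage

\section{Introduction}

\citet{passing1983} proposed to compare two clinical measurement methods through a median of the slopes between pairs of observations. The procedure tolerates outliers, allows for non-normal and heteroscedastic errors in both variables, and has become routine in laboratory medicine. Its equivariant version (ePB), due to \citet{bablok1988}, is the median of the absolute slopes. \citet{dufey2020} derived this estimator from Kendall's correlation and used the connection for inference. \citet{raymaekers2022} then reduced the cost of the estimate and of its variance to $\OO(n\log(n))$. They analyzed 55808 patient samples, and recommended the analytical confidence interval for still larger studies.

Large samples raise a question which small samples conceal. An instrument reports its result as a multiple of some step $h$, so that every pairwise slope is a fraction and simple fractions occur many times. \citet{raymaekers2022} show how to compute the estimator exactly in the presence of ties. Whether the resulting inference is valid is a different matter, because the sampling error shrinks with $n$ and the step does not.

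We answer this question for independent and identically distributed observations with a smooth, polynomially decaying density and a slope in a fixed compact interval. The answer depends on the arithmetic of the slope. The estimator locks onto fractions, and for a small fixed step the coverage of the usual intervals tends to zero for almost every slope (Theorem~\ref{thm:fixed}). For $h\to0$ we find the limit of the worst-case coverage, which is nominal only if $nh^2\to0$ (Theorem~\ref{thm:worst}). Slopes next to 1, the ones of interest in a method comparison, are least favorable: a real proportional bias can be reported as the interval $[1,1]$. A slope drawn from a density is safe up to the larger sample size $h^{-4}\log^{-2}(1/h)$, beyond which its error is asymptotically Cauchy (Theorem~\ref{thm:typical}). Further smoothness of the density moves neither threshold.

We also show how to remove the defect. Adding suitable noise to the recorded values restores, up to a small error, the symmetry on which ePB regression rests. This yields an $\OO(n\log(n))$ algorithm whose rounding error is $\OO(h^{s+1})$ for densities with $s$ derivatives, and exponentially small in $h^{-2}$ for normal errors with variances bounded below (Theorem~\ref{thm:dither}). No estimator improves on the rate $h^{s+1}$ in the worst case (Theorem~\ref{thm:lower}).

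That ties can bias Passing--Bablok regression has been seen in simulations \citep{pioda2021}, and \citet{baumdicker2019} treat the different problem of repeated measurements. We know of no earlier limit theory under rounding. Our tools come from two areas. Cauchy limits for sums of fractional parts go back to \citet{kesten1960}. Closest to ours are those of \citet{vardi1993} for Dedekind sums and of \citet{dolgopyat2020}, and the link between averages of such sums and alternating sums of partial quotients is found in \citet{beck2014}. The idea that rounding acts like added uniform noise is that of \citet{sheppard1898}, and its exact form for band-limited functions is the quantizing theorem of \citet{widrow2008}. Jittering discrete data before taking quantiles is also well established \citep{machado2005}. The additional requirement here is that the noise must respect the ratio of the errors, which is itself the unknown slope.

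Section~\ref{sec:methodology} describes the model, the effect of rounding and the dithered estimator. Section~\ref{sec:example} evaluates the results for normal data and Section~\ref{sec:conclusion} discusses their scope. All proofs are given in the supplementary material at the end.

\section{Methodology}\label{sec:methodology}

\subsection{The model and the estimator}

In the Passing--Bablok model a specimen with true value $\tilde X$ yields the measurements $X=\tilde X+\xi$ and $Y=\alpha+\beta\tilde X+\eta$. Given the specimen, the errors $\xi$ and $\eta/\beta$ are independent and centered, with a common law which may vary between specimens. We assume that specimens are sampled independently from one population, and we only use the following consequence:
\begin{equation}\label{eq:model}
Y_i=\alpha+\beta X_i',\qquad (X_i,X_i')\ \text{i.i.d.\ with density } f(x,x')=f(x',x).
\end{equation}
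The intercept is arbitrary and the slope lies in a fixed interval $J=[\beta_-,\beta_+]$ with $0<\beta_-<\beta_+$. We write $J^+=[\beta_-/2,2\beta_+]$. For an integer $s\ge1$ and a fixed constant $L$, let $\FF_s$ be the class of symmetric densities whose partial derivatives of orders $0,\ldots,s$ are continuous and bounded in absolute value by $L(1+|w|)^{-4}$ at every $w\in\mathbb{R}^2$.

We observe $x_i=[X_i]_h$ and $y_i=[Y_i]_h$, where $[\cdot]_h$ rounds to the nearest multiple of $h\in(0,1]$. Unequal steps $h_x$ and $h_y$ are reduced to this case by rescaling $y$, after which the slope is $\beta h_x/h_y$.

With $\Delta x_{ij}=x_j-x_i$ and $\Delta y_{ij}=y_j-y_i$, put
\[
\tauh(t)=\binom n2^{-1}\sum_{i<j}\sgn\bigl(|\Delta y_{ij}|-t|\Delta x_{ij}|\bigr),\qquad
\betah=\inf\{t>0:\tauh(t)<0\}.
\]
This is the upper median of the absolute slopes under the tie rules of \citet{raymaekers2022}. We study both of their confidence intervals, at the nominal level $2\Phi(z)-1$ for a fixed $z>0$. The \emph{analytical interval} consists of all $t$ with $\tauh(t+)\le z\hat\sigma_\tau$ and $\tauh(t-)\ge-z\hat\sigma_\tau$. It uses the variance estimate of \citet{daniels1947},
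\[
\hat\sigma_\tau^2=\frac{\bigl(n(n-1)\sum_i\tau_i^2-2\bigr)_+}{(n-2)(n-3)},\qquad
\tau_i=\binom n2^{-1}\sum_{j\ne i}\sgn\bigl(|\Delta y_{ij}|-\betah|\Delta x_{ij}|\bigr).
\]
The \emph{bootstrap interval} runs from the $\Phi(-z)$ to the $\Phi(z)$ quantile of the bootstrap distribution of $\betah$. Throughout, $I=[I_-,I_+]$ denotes either interval.

The results involve a few constants. Let $g$ be the density of $(X_2-X_1,X_2'-X_1')$, let $W(u)=4\{g(u,u)+g(u,-u)\}$, and put
\begin{gather*}
\gamma=\int_0^\infty uW(u)\,du,\qquad
\kappa=\frac12\int_0^\infty W(u)\,du,\qquad
\nu=\frac{W(0)}{2\pi}=\frac4\pi\int f^2,\\
\sigma^2=4\,\mathrm{Var}\,\Exp\bigl[\sgn(|X_2'-X_1'|-|X_2-X_1|)\mid X_1,X_1'\bigr].
\end{gather*}
All four are positive. Without rounding, $\sqrt n(\betah-\beta)$ converges in law to $\beta\sigma Z/\gamma$, where $Z$ is standard normal. Finally, let
\[
\Psi(m)=\Prob(|Z+m|\le z).
\]
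This function equals the nominal level at $m=0$ and decreases strictly in $|m|$ to $\Psi(\pm\infty)=0$.

\subsection{The effect of rounding}

Let $\tau_h(t)=\Exp\tauh(t)$. Let $\saw{x}=x-\lfloor x\rfloor-1/2$ be the sawtooth function, with value 0 at the integers. The following expansion shows where arithmetic enters.

\begin{proposition}\label{prop:expansion}
Uniformly in $f\in\FF_2$, $\alpha$, $\beta\in J$, $t\in J^+$ and $h\le1$,
\begin{equation}\label{eq:expansion}
\beta\,\tau_h(t)=\gamma(\beta-t)+h^2D_h(t)+\OO\bigl(h^2+(t-\beta)^2\bigr),
\end{equation}
where $D_h(t)=\sum_{k\ge1}\saw{kt}\,W(hk)$.
\end{proposition}

The first term is present for exact data as well. The second arises from counting grid points on either side of a line of slope $t$. It turns out to be of order $h$ next to a simple fraction and of order $h^2\log(1/h)$ at a typical $t$. In both cases it competes with a sampling error of order $n^{-1/2}$.

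\subsubsection{A fixed step}

We start with a laboratory that keeps its instruments and collects more specimens.

\begin{theorem}\label{thm:fixed}
There is an $h_0>0$, depending only on $L$ and $J$, with the following property. Fix $f\in\FF_1$, $\alpha$ and $h\le h_0$. For Lebesgue-almost every $\beta\in J$ there is a rational number $\rho\ne\beta$ such that
\[
\Prob(I_-=\betah=I_+=\rho)\to1\qquad\text{as } n\to\infty .
\]
In particular, the coverage tends to zero for almost every slope.
\end{theorem}

To see at which sample size the failure sets in, we now let $n\to\infty$ and $h\to0$ together. The intercept may vary with $n$ in any way.

\subsubsection{Slopes near a simple fraction}

Fractions $p/q$ are always in lowest terms. Let $p_J$ be the smallest numerator of a fraction in $J$, so that $p_J=1$ if $1\in J$. Define
\[
\Lambda(v)=\int_0^\infty\bigl(\lfloor vu\rfloor+\tfrac12\bigr)W(u)\,du ,
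\]
a nondecreasing function which jumps from $-\kappa$ to $\kappa$ at $v=0$.

\begin{theorem}\label{thm:worst}
Fix $f\in\FF_2$, and let $n\to\infty$, $h\to0$ and $\sqrt n\,h\to\lambda\in[0,\infty]$. In statements 1 and 2, let $\beta=\beta_n\in J$ satisfy $(q\beta-p)/h\to\theta\in\mathbb{R}$ for a fixed fraction $p/q\in J$.
\begin{enumerate}
\item If $0<\lambda<\infty$, then for every $v\in\mathbb{R}$
\[
\Prob\Bigl(\frac{q\betah-p}{h}\le v\Bigr)\to\Phi\Bigl(\frac{\lambda\{\Lambda(v)-\gamma\theta\}}{p\sigma}\Bigr).
\]
\item If $\lambda=\infty$ and $|\theta|<\kappa/\gamma$, then $\Prob(I_-=\betah=I_+=p/q)\to1$.
\item For every $\lambda$, the worst-case coverage satisfies
\begin{equation}\label{eq:worst}
\inf_{\beta\in J}\Prob(\beta\in I)\to\Psi\Bigl(\frac{\lambda\kappa}{p_J\,\sigma}\Bigr).
\end{equation}
\end{enumerate}
\end{theorem}

Each fraction $p/q$ thus captures the slopes within about $\kappa h/(\gamma q)$ of it, and the intervals keep their level uniformly if and only if $nh^2\to0$. The argument of $\Psi$ has a simple meaning. For $\beta=1$, Equation~\ref{eq:expansion} shows that a share $\kappa h+o(h)$ of all pairs has absolute slope exactly 1. What matters is the ratio of this share to the standard error $\sigma/\sqrt n$ of Kendall's correlation.

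\subsubsection{Typical slopes}

In a calibration between unrelated scales there is no reason for the slope to be near a simple fraction. We describe this case by drawing it at random.

\begin{theorem}\label{thm:typical}
Fix $f\in\FF_2$, and let $\beta$ have a fixed density on $J$ and be independent of the $(X_i,X_i')$. Let $n\to\infty$, $h\to0$ and $\sqrt n\,h^2\log(1/h)\to\mu\in[0,\infty]$. Let $Z$ be standard normal and $\mathcal C$ standard Cauchy, with $\beta$, $Z$ and $\mathcal C$ independent.
\begin{enumerate}
\item If $\mu<\infty$, then $\sqrt n(\betah-\beta)$ converges in law to $(\beta\sigma Z+\mu\nu\,\mathcal C)/\gamma$.
\item If $\mu=\infty$, then $(\betah-\beta)/\{h^2\log(1/h)\}$ converges in law to $\nu\,\mathcal C/\gamma$.
\item The conditional coverage $\Prob(\beta\in I\mid\beta)$ converges in law to $\Psi(\mu\nu\,\mathcal C/(\beta\sigma))$. This limit is nominal if $\mu=0$, almost surely smaller if $\mu>0$, and zero if $\mu=\infty$.
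\end{enumerate}
\end{theorem}

The heavy tail comes from the occasional large partial quotient in the continued fraction of $\beta$.

\subsection{A dithered estimator in quasilinear time}

\subsubsection{Description of the algorithm}

Rounding does two kinds of damage. It puts the data on a grid, and it adds errors of equal size to $X$ and $Y$, whereas the model requires errors in the ratio $1:\beta$. We add one noise term against each.

Draw independent variables $U_i,U_i'$ from the uniform distribution on $[-1/2,1/2]$, and $V_i,V_i'$ from the Jackson density
\[
\frac38\Bigl(\frac{\sin(\pi v/4)}{\pi v/4}\Bigr)^4 .
\]
This density has variance $12/\pi^2$ and its Fourier transform vanishes outside $[-\pi,\pi]$. It can be sampled by rejection from a Cauchy density. For a pilot slope $b$, the \emph{dithered data} are
\begin{equation}\label{eq:dither}
\begin{aligned}
x_i^b&=x_i+(h/b)\,U_i+h\max(1,1/b)\,V_i,\\
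y_i^b&=y_i+hb\,U_i'+h\max(1,b)\,V_i'.
\end{aligned}
\end{equation}
The terms in $V$ erase the frequencies of the grid. The terms in $U$ give each method an imitation of the other's rounding error, converted to its own scale. The conversion is correct when $b=\beta$, so we improve the pilot on samples of doubling size:
\begin{enumerate}
\item Put $b_0=\sqrt{\beta_-\beta_+}$ and $M=\lceil\log_2n\rceil$.
\item For $j=1,\ldots,M$, dither the first $n_j=\min(2^j,n)$ observations with pilot $b_{j-1}$. Compute their ePB slope by the algorithm of \citet{raymaekers2022}, and let $b_j$ be the nearest point of $J^+$.
\item Return $\betad=b_M$, together with the analytical or bootstrap interval computed from the last dithered sample.
\end{enumerate}
The same noise variables are used in every round. The algorithm needs the step $h$ and the range $J$, but nothing about $f$.

\subsubsection{Accuracy and inference}

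\begin{theorem}\label{thm:dither}
Let $s\ge1$, $f\in\FF_s$, $\beta\in J$ and $\varepsilon_h=h^{s+1}$.
\begin{enumerate}
\item The estimate $\betad$ and its analytical interval are computed in $\OO(n\log(n))$ expected time and $\OO(n)$ space.
\item For all $n\ge4$ and $h\le1$ we have $\Exp|\betad-\beta|\le C(n^{-1/2}+\varepsilon_h)$, where $C$ depends only on $s$, $L$ and $J$.
\item Let $n\to\infty$ and $\sqrt n\,\varepsilon_h\to0$. Then $\betad$ and the endpoints of its intervals differ by $o_P(n^{-1/2})$ from the ePB estimate and endpoints computed from the unrounded data, and the coverage tends to the nominal level. This holds uniformly in $f$, $\alpha$ and $\beta$.
\end{enumerate}
Suppose in addition that, given the specimen, $X$ and $Y$ are independent and normal with standard deviations at least $\varsigma>0$. Then statements 2 and 3 hold with $\varepsilon_h=\exp\{-\pi^2\varsigma^2/(2h^2)\}$, and $C$ depends also on $\varsigma$.
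\end{theorem}

The range of sample sizes with uniformly valid inference therefore grows from $o(h^{-2})$ to $o(h^{-2s-2})$. For such normal errors, which may be heteroscedastic, it grows to $o(\exp(\pi^2\varsigma^2/h^2))$.

\subsection{Optimality}

The remaining term $h^{s+1}$ reflects information which rounding has destroyed.

\begin{theorem}\label{thm:lower}
Let $s\ge1$ and let $L$ exceed a constant depending on $s$. There is a $c>0$ such that for every $h\le1$ there are two Passing--Bablok models, with densities in $\FF_s$ and slopes in $J$ at least $ch^{s+1}$ apart, whose rounded observations have the same distribution. Moreover, every estimator $\check\beta$ based on the rounded data, randomized or not, satisfies
\[
\sup_{f\in\FF_s,\ \alpha,\ \beta\in J}\Exp|\check\beta-\beta|\ge c\,(n^{-1/2}+h^{s+1}).
\]
No such estimator agrees uniformly with the unrounded ePB estimate up to $o_P(n^{-1/2})$ unless $nh^{2s+2}\to0$.
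\end{theorem}

Hence $\betad$ attains the minimax rate for every $s$ simultaneously, and the condition $\sqrt n\,h^{s+1}\to0$ in Theorem~\ref{thm:dither} is necessary.

\section{A normal example}\label{sec:example}

Let $(X,X')$ be bivariate normal with unit variances and correlation $r\in(0,1)$, so that the error variance is $1-r$. Then
\[
W(u)=\frac{e^{-u^2/(2+2r)}+e^{-u^2/(2-2r)}}{\pi\sqrt{1-r^2}},
\]
which gives
\[
\gamma=\frac{2}{\pi\sqrt{1-r^2}},\qquad
\frac\kappa\gamma=\sqrt{\frac{\pi}{32}}\,\bigl(\sqrt{1+r}+\sqrt{1-r}\bigr).
\]
Since $X'+X$ and $X'-X$ are independent, we have $\sigma=2/3$. For $r=0.98$ the fraction 1 captures the slopes within about $0.485h$ of it, and $\kappa/\sigma\approx2.33$. Table~\ref{tab:coverage} evaluates Equation~\ref{eq:worst} in this case. A step of one hundredth of the standard deviation is nearly harmless for a hundred specimens, but not for ten thousand.

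\begin{table}[ht]
\centering
\begin{tabular}{lrrrr}
\hline
$h$ & $n=100$ & $n=1000$ & $n=10000$ & $n=55808$\\
\hline
0.001 & 0.95 & 0.95 & 0.94 & 0.91\\
0.01  & 0.94 & 0.89 & 0.36 & 0.00\\
0.05  & 0.79 & 0.04 & 0.00 & 0.00\\
\hline
\end{tabular}
\caption{Worst-case coverage of the nominal 95\% intervals for $r=0.98$ and $1\in J$. The entries are values of the limit in Equation~\ref{eq:worst} at $\lambda=\sqrt n\,h$, not simulation results.}
\label{tab:coverage}
\end{table}

For slopes near 1, the quantity $\varepsilon_h$ of Theorem~\ref{thm:dither} is about $10^{-17}$ even at $h=0.05$. The price of dithering is an added variance of about $1.3h^2$ per coordinate. This is 16\% of the error variance at $h=0.05$ and less than 1\% at $h=0.01$.

\section{Conclusion}\label{sec:conclusion}

The resolution of the instruments limits the sample size at which the usual ePB intervals can be trusted. For smooth densities we have located this limit, both in the worst case and for typical slopes, and described the estimator beyond it. Dithering extends the limit as far as any method can over the classes $\FF_s$, and it only requires repeated calls to the existing fast algorithm. Our results concern the slope, identically distributed specimens and equally spaced grids. They do not cover the intercept, or rounding to a fixed number of significant digits.

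\clearpage
\clearpage
\appendix
\section*{Supplementary material}

\section{Preliminaries}

The positive constants $c$ and $C$ depend only on $s$, $L$, $J$ and, where it occurs, $\varsigma$. Changing $\alpha$ by a multiple of $h$ changes no difference between observations, so we assume $|\alpha|\le1$ until Section~\ref{app:lower}. Let $f_\beta$ be the density of $(X,Y)$, and let $g_\beta(u,v)=g(u,v/\beta)/\beta$ be that of the difference $(\Delta X,\Delta Y)$ of two observations. For $f\in\FF_s$, both densities and their derivatives up to order $s$ are bounded by $C(1+|w|)^{-4}$. Integrating first over $\Delta Y$ gives, for $t\in J^+$ and $\delta,\delta'\ge0$,
\begin{equation}\label{eq:strip}
\Prob\bigl(\bigl||\Delta Y|-t|\Delta X|\bigr|\le\delta|\Delta X|+\delta'\bigr)\le C(\delta+\delta').
\end{equation}

Let $\tau(t)=\Exp\,\sgn(|\Delta Y|-t|\Delta X|)$ and $W_r(u)=4\{g(u,ru)+g(u,-ru)\}$. We have $|W_r(u)-W(u)|\le C|r-1|(1+u)^{-3}$. The symmetry of $f$ and differentiation yield
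\begin{equation}\label{eq:derivative}
\tau(\beta)=0,\qquad \beta\tau'(t)=-\int_0^\infty uW_{t/\beta}(u)\,du=-\gamma+\OO(|t-\beta|).
\end{equation}
The integral is positive, because $g$ is continuous and $g(0,0)=\int f^2>0$.

To see that $\sigma>0$, use the coordinates $X'+X$ and $X'-X$, with joint distribution function $F$ and marginals $F_1,F_2$. The conditional expectation defining $\sigma$ is the continuous function $4F-2F_1-2F_2+1$. Its mixed difference over a small rectangle on which the density is positive is four times the mass of that rectangle. Hence it is not almost surely constant. By the Arzel\`a--Ascoli theorem, the uniform closure of $\FF_1$ is a compact set of continuous densities. On it, $\sigma$ and $\tau'(t)$ are continuous by dominated convergence. Therefore $\sigma\ge c$ and $\tau'\le-c$ on $J^+$, uniformly over $\FF_1$ and $\beta\in J$.

The next lemma treats the sampling error of three \emph{versions} of the data at once: exact, rounded, and dithered with a pilot $b\in J^+$. Write $\tauh_\bullet$ for the statistic computed from a version and $\tau_\bullet$ for its expectation at a fixed pilot. Suprema over $\bullet$ include all pilots. Put
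\[
T(a)=\inf\{t>0:\sqrt n\,\tauh_\bullet(t)<a\sigma\},
\]
so that $T(0)$ is the ePB estimate. Since $\tauh_\bullet$ is a nonincreasing step function,
\begin{equation}\label{eq:switch}
\begin{aligned}
T(a)\le t&\iff\sqrt n\,\tauh_\bullet(t+)<a\sigma,\\
T(a)\ge t&\iff\sqrt n\,\tauh_\bullet(t-)\ge a\sigma .
\end{aligned}
\end{equation}
Let $Z_n$ be $\sqrt n/\sigma$ times the statistic of the exact data at $t=\beta$. It depends only on the $(X_i,X_i')$. As a standardized U-statistic with a bounded kernel and $\sigma\ge c$, it is asymptotically standard normal, uniformly over $\FF_1$.

\begin{lemma}\label{lem:sampling}
The following hold uniformly in $f\in\FF_1$, $\alpha$ and $\beta\in J$.
\begin{enumerate}
\item For $n\ge2$, we have $\Exp\sup_{\bullet,\,t\in J^+}|\tauh_\bullet(t)-\tau_\bullet(t)|\le Cn^{-1/2}$. Moreover, $|\tau_\bullet-\tau|\le Ch$ on $J^+$.
\item If $n\to\infty$, $h\to0$ and $\delta\to0$, then
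\[
\sup_{\bullet,\,|t-\beta|\le\delta}\bigl|\sqrt n\{\tauh_\bullet(t)-\tau_\bullet(t)\}-\sigma Z_n\bigr|=o_P(1).
\]
\item Let $n\to\infty$, $h\to0$ and $\epsilon>0$. For any version, even with a data-dependent pilot, both intervals satisfy with probability tending to one
\[
T(z+\epsilon)\le I_-\le T(z-\epsilon),\qquad T(-z+\epsilon)\le I_+\le T(-z-\epsilon).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H_{\bullet,t}$ be the kernel of $\tauh_\bullet(t)$, and let $H$ be the kernel of the exact data at $\beta$. These kernels and their differences are semialgebraic functions of $(t,b,\beta)$ and of the exact values, rounded values and scaled noise variables of two observations. They therefore form VC-subgraph classes of bounded index. A U-statistic is an average of means of $\lfloor n/2\rfloor$ independent terms \citep{hoeffding1963}. By Jensen's inequality and Theorems 2.6.7 and 2.14.1 of \citet{vdv1996}, the expected supremum of the centered U-statistics over such a class with envelope $G$ is at most $C(\Exp G^2/n)^{1/2}$.

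Taking $G=1$ gives the first bound in statement 1. For $|t-\beta|\le\delta$, the differences $H_{\bullet,t}-H$ have the envelope
\[
G=2\cdot\mathbf 1\bigl\{\bigl||\Delta Y|-\beta|\Delta X|\bigr|\le\delta|\Delta X|+Ch(1+|V_1|+|V_2|+|V_1'|+|V_2'|)\bigr\},
\]
and $\Exp G^2\le C(\delta+h)$ by \eqref{eq:strip}. This proves statement 2. Comparing $H_{\bullet,t}$ in the same way with the exact kernel at $t$ gives $|\tau_\bullet-\tau|\le Ch$.

By statement 1 and $\tau'\le-c$, we have $T(a)-\beta=o_P(1)$ for each $a$. Let $\delta\to0$ so slowly that $T(0)$ and the four values in statement 3 lie within $\delta/2$ of $\beta$ with probability tending to one. Let $r_i(t)$ be the mean of $H_{\bullet,t}$ over the pairs containing observation $i$, and let $r_i$ be the corresponding mean of $H$. For $|t-\beta|\le\delta$, the average of $|r_i(t)-r_i|$ is at most the U-statistic of $G$, which is $o_P(1)$. Each $r_i$ is within $Cn^{-1/2}$ in $L^2$ of its conditional expectation given observation $i$. Hence
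\[
\frac4n\sum_ir_i(t)^2=\sigma^2+o_P(1)\quad\text{and}\quad\tauh_\bullet(t)=o_P(1),
\]
uniformly in the version and in $|t-\beta|\le\delta$. As $\tau_i=2r_i(T(0))/n$, we obtain $n\hat\sigma_\tau^2=\sigma^2+o_P(1)$. This settles the analytical interval.

A bootstrap estimate $\betah^*$ is at most $t$ exactly when $\tauh^*_\bullet(t+)<0$. Given the data, $\tauh^*_\bullet(t+)$ is a U-statistic with mean $(1-1/n)\tauh_\bullet(t+)$. By the last display its linear part has variance $(\sigma^2+o_P(1))/n$, and its degenerate part has variance $\OO(n^{-2})$. The Berry--Esseen theorem gives
\[
\Prob^*(\betah^*\le t)=\Phi\bigl(-\sqrt n\,\tauh_\bullet(t+)/\sigma\bigr)+o_P(1),
\]
uniformly in $|t-\beta|<\delta$. The bounds on the two bootstrap quantiles now follow from \eqref{eq:switch}.
\end{proof}

For the rounded data put $m_\pm=\sqrt n\,\tau_h(\beta\pm)/\sigma$, so that $m_+\le m_-$. Lemma~\ref{lem:sampling} and \eqref{eq:switch} give, uniformly as $n\to\infty$ and $h\to0$,
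\begin{equation}\label{eq:coverage}
\Prob(\beta\in I)=\Phi(z-m_+)-\Phi(-z-m_-)+o(1).
\end{equation}
The main term is at least $\Psi(m_+)$. It equals $\Psi(m_+)$ for irrational $\beta$, because $\tau_h$ jumps only at fractions.

\section{Proof of Proposition~\ref{prop:expansion}}

Let $\pi_{kl}$ be the probability that two rounded observations differ by $d=(hk,hl)$, so that
\begin{equation}\label{eq:lattice}
\tau_h(t)=\sum_{k,l\in\mathbb Z}\pi_{kl}\,\sgn(|l|-t|k|).
\end{equation}
Let $\bar f(w)$ be the mean of $f_\beta$ over the square of side $h$ centered at $w$. Then $\pi_{kl}=h^2\,\Exp\bar f((x_1,y_1)+d)$, whereas $g_\beta(d)=\Exp f_\beta((X_1,Y_1)+d)$. Taylor's formula gives $|\bar f(w)-f_\beta(w)|\le Ch^2(1+|w|)^{-4}$. Next expand $f_\beta(w+d)$ to first order around the center $w_0$ of each grid cell. The linear term is also of second order after integration, because
\[
\Bigl|\int_{\text{cell}}(w-w_0)f_\beta(w)\,dw\Bigr|\le Ch^4(1+|w_0|)^{-4}.
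\]
Summing over the cells yields $|\pi_{kl}-h^2g_\beta(d)|\le Ch^4(1+|d|)^{-4}$. We may thus replace $\pi_{kl}$ by $h^2g_\beta(hk,hl)$ in \eqref{eq:lattice} at a total cost of $\OO(h^2)$.

Fix $k\ne0$, and put $a=t|k|$ and $G(v)=h^2g_\beta(hk,hv)$. The function $\sgn(|v|-a)G(v)$ has jumps $2G(a)$ at $a$ and $-2G(-a)$ at $-a$, and takes the midpoint value at both. The Euler--Maclaurin formula gives
\begin{multline*}
\sum_l\sgn(|l|-a)G(l)=\int\sgn(|v|-a)G(v)\,dv\\
+2\saw{a}\{G(a)+G(-a)\}+\OO\Bigl(\int|G''|\Bigr).
\end{multline*}
The remainder is $\OO(h^3(1+h|k|)^{-3})$, which sums over $k$ to $\OO(h^2)$. For $k=0$ the same formula holds with the additional error $G(0)=\OO(h^2)$.

The integrals add up to $h\sum_kQ(hk)$, where $Q(u)=\int\sgn(|v|-t|u|)g_\beta(u,v)\,dv$. The function $Q$ is continuous and $Q'$ has total variation at most $C$. By the error bound for the trapezoidal rule, the sum equals $\int Q+\OO(h^2)=\tau(t)+\OO(h^2)$. Since $g_\beta$ is even, the sawtooth terms for $k$ and $-k$ coincide. Therefore
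\[
\beta\tau_h(t)=\beta\tau(t)+h^2\sum_{k\ge1}\saw{kt}\,W_{t/\beta}(hk)+\OO(h^2).
\]
Replacing $W_{t/\beta}$ by $W$ costs $\OO(h|t-\beta|)$, and \eqref{eq:derivative} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:fixed}}

We display the dependence on the slope by writing $\tau_h(t;\beta)$. This is the integral of the rounded kernel, which does not involve $\beta$, against $f_\beta(w_1)f_\beta(w_2)$. Since $|\partial_\beta f_\beta(w)|\le C(1+|w|)^{-3}$, we may differentiate under the integral. The rounded and the exact kernel differ only where $\bigl||\Delta Y|-t|\Delta X|\bigr|\le Ch$, and this set has mass $\OO(h)$ under the weight $(1+|w_1|)^{-3}(1+|w_2|)^{-3}$. Also, $\tau$ depends only on $t/\beta$. Hence, if $h_0$ is small,
\begin{equation}\label{eq:transversal}
\partial_\beta\tau_h(t;\beta)=-(t/\beta)\,\tau'(t)+\OO(h)\ge c\qquad(t\in J^+,\ \beta\in J).
\end{equation}

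Let $E$ be the set of $\beta\in J$ for which a one-sided limit of $\tau_h(\cdot\,;\beta)$ vanishes at an interior point of $J^+$. We show that $E$ is a null set. The numbers $\bar\pi_{kl}=\sup_{\beta\in J}\pi_{kl}$ are summable, being at most $Ch^2(1+h|k|+h|l|)^{-4}$. The fractions with denominator at most $K$ cut the interior of $J^+$ into finitely many open intervals $A$. Choose a point $t_A$ in each, and let $\bar\pi(A)$ be the sum of the $\bar\pi_{kl}$ with $|l/k|\in A$. By \eqref{eq:lattice}, the oscillation of $\tau_h(\cdot\,;\beta)$ on $A$ is at most $2\bar\pi(A)$. Every $\beta\in E$ therefore satisfies $|\tau_h(t_A;\beta)|\le2\bar\pi(A)$ for some $A$. By \eqref{eq:transversal}, the outer measure of $E$ is at most
\[
C\sum_A\bar\pi(A)\le C\sum_{|k|>K}\sum_l\bar\pi_{kl},
\]
which tends to zero as $K\to\infty$.

Now let $\beta\notin E$ be irrational and put $\rho=\inf\{t>0:\tau_h(t;\beta)<0\}$. Since $|\tau_h-\tau|\le Ch$, the point $\rho$ is interior to $J^+$ for small $h_0$. As $\beta\notin E$, we have $\tau_h(\rho-)>0>\tau_h(\rho+)$. So $\rho$ is a jump point and hence rational. The statistics $\tauh(\rho\pm)$ converge in probability to these two nonzero limits. Moreover, $\hat\sigma_\tau^2$ and the bootstrap variances of $\tauh^*(\rho\pm)$ are always $\OO(1/n)$. With probability tending to one, the estimate and the endpoints of both intervals thus equal $\rho$. \qed

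\section{Proof of Theorem~\ref{thm:worst}}

We use the classical identity $\sum_{k=1}^q\saw{x+kp/q}=\saw{qx}$. It implies that, for all real $x$ and $t$,
\begin{equation}\label{eq:block}
\Bigl|\sum_{k=1}^q\saw{x+kt}\Bigr|\le\frac12+2q^2\Bigl|t-\frac pq\Bigr| .
\end{equation}
Indeed, put $\delta=|t-p/q|$. As $\saw{y}-y$ is nonincreasing, we have $\saw{x+kt}\le\saw{x-q\delta+kp/q}+2q\delta$. Summing gives the upper bound, and the lower bound follows because the sawtooth is odd.

\emph{Statements 1 and 2.} Let $t=(p+hv)/q$. Split the sum $hD_h(t+)$ according to the residue of $k$ modulo $q$. Each part is a Riemann sum with mesh $qh$, and the identity above gives
\[
hD_h(t+)\to\frac1q\int_0^\infty\bigl(vu-\lfloor vu\rfloor-\tfrac12\bigr)W(u)\,du=\frac{\gamma v-\Lambda(v)}q .
\]
For $v=0$ the limit is $-\kappa/q$, and in the same way $hD_h(\frac pq-)\to\kappa/q$. Since $q\beta\to p$, Proposition~\ref{prop:expansion} yields
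\[
\frac{\tau_h(t+)}h\to\frac{\gamma\theta-\Lambda(v)}p,\qquad
\frac{\tau_h(\frac pq\pm)}h\to\frac{\gamma\theta\mp\kappa}p .
\]
Statement 1 follows from the first limit, \eqref{eq:switch} and Lemma~\ref{lem:sampling}. Under the conditions of statement 2, the second limit shows that $\sqrt n\,\tauh(\frac pq\pm)\to\mp\infty$ in probability. For each fixed $a$ we then have $T(a)=p/q$ with probability tending to one, and statement 3 of Lemma~\ref{lem:sampling} applies.

\emph{Statement 3.} By Proposition~\ref{prop:expansion}, $m_+=\sqrt n\,h\,\{hD_h(\beta+)+\OO(h)\}/(\beta\sigma)$. In view of \eqref{eq:coverage}, it suffices to show that
\[
\sup_{\beta\in J}\frac{h|D_h(\beta+)|}{\beta}\to\frac{\kappa}{p_J},
\]
and that this value is approached along irrational slopes.

For the lower bound, take a fraction $p_J/q\in J$. For each $h$, choose an irrational $\beta\in J$ so close to it that $D_h(\beta)$ is within 1 of the corresponding one-sided limit and $|\beta-p_J/q|\le h$. Then $h|D_h(\beta)|/\beta\to\kappa/p_J$.

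For the upper bound, fix any fraction $p/q$ and let $|t-p/q|\le q^{-2}$. Group the terms of $D_h(t)$ into blocks of $q$, replace $W$ on each block by its value at the first point, and apply \eqref{eq:block}. Since $\int|W'|\le C$, we obtain
\[
h|D_h(t)|\le\frac{2\kappa}q\Bigl(\frac12+2q^2\Bigl|t-\frac pq\Bigr|\Bigr)+Cqh .
\]
By compactness we need only consider sequences $\beta\to\beta_0\in J$. If $\beta_0=p/q$, the bound gives $\limsup h|D_h(\beta+)|/\beta\le\kappa/p\le\kappa/p_J$. If $\beta_0$ is irrational, there are fractions with $|\beta_0-p/q|<q^{-2}$ and $q$ arbitrarily large. Each gives $\limsup h|D_h(\beta+)|\le5\kappa/q$, so the limit is zero. \qed

\section{Proof of Theorem~\ref{thm:typical}}

Let $a_1,a_2,\ldots$ be the partial quotients of $t\in(0,1)$ and let $p_j/q_j$ be its convergents, so that $|t-p_j/q_j|<1/(q_jq_{j+1})$. We use the following known facts.
\begin{itemize}
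\item[(F1)] The Dedekind sum $\mathfrak s(p,q)=\sum_{k=1}^{q-1}\saw{k/q}\saw{kp/q}$ satisfies $12\,\mathfrak s(p_m,q_m)=-\sum_{j\le m}(-1)^ja_j+\OO(1)$, with an absolute constant \citep{hickerson1977}.
\item[(F2)] Under the Gauss measure $dt/\{(1+t)\log2\}$, the sequence $(a_j)$ is stationary with $\Prob(a_1=k)\sim1/(k^2\log2)$. If $A$ depends on $a_1,\ldots,a_j$ and $B$ on $a_{j+k},a_{j+k+1},\ldots$ with $k\ge1$, then $|\Prob(A\cap B)-\Prob(A)\Prob(B)|\le Ce^{-ck}\Prob(A)\Prob(B)$.
\item[(F3)] Under the same measure, $\log q_j=j\pi^2/(12\log2)+\OO_P(\sqrt j)$.
\end{itemize}
For (F2), and for the central limit theorem which implies (F3), see \citet{iosifescu2002}. Truncation at $K\log K$ and Markov's inequality show that the sum of any $K\ge2$ prescribed partial quotients is $\OO_P(K\log K)$.

\begin{lemma}\label{lem:cauchy}
Let $f\in\FF_2$ and let $t$ have a density. As $h\to0$, the pair $(t,D_h(t)/\log(1/h))$ converges in law to $(t,\nu\,\mathcal C)$, with $\mathcal C$ independent of $t$.
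\end{lemma}

\begin{proof}
It suffices to prove convergence of the second coordinate for every density, because conditioning on a set of values of $t$ produces another density. The function $D_h$ has period one. By approximation in total variation, we may let $t$ follow the Gauss measure conditioned on finitely many initial partial quotients. Put $\ell=\log(1/h)$.

\emph{Step 1: reduction to a Dedekind sum.} Let $m$ be the largest index with $hq_m\le\ell^{-1/4}$, and write $p/q=p_m/q_m$. Then $m=\OO(\ell)$ and $|t-p/q|<h\ell^{1/4}/q$. The set of $t$ admitting such an approximation with $hq<\ell^{-3/4}$ has measure $\OO(\ell^{-1/2})$. We may thus assume $\ell^{-3/4}\le hq\le\ell^{-1/4}$.

Let $S(k)=\sum_{i=1}^k\saw{it}$. By \eqref{eq:block}, any $q_j$ consecutive terms have a sum of absolute value at most $5/2$. Every $k<q$ is a sum of denominators $q_j$ with $0\le j<m$, each used at most $a_{j+1}$ times. Consequently
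\[
\max_{k<q}|S(k)|\le\frac52\sum_{j\le m}a_j=\OO_P(\ell\log\ell),\qquad |S(k)-S(k\bmod q)|\le\frac{5k}{2q}.
\]
Summation by parts gives $D_h(t)=\sum_{k\ge0}S(k)\omega_k$, where $\omega_k=W(hk)-W(hk+h)$. The bounds on $W'$ and $W''$ imply $\sum_kk|\omega_k|\le C/h$ and $\sum_k|\omega_{k+1}-\omega_k|\le Ch$. By the first, replacing $S(k)$ with $S(k\bmod q)$ costs $\OO(1/(hq))$. By the second, the sum of the $\omega_k$ over any residue class modulo $q$ is $W(0)/q+\OO(h)$. Therefore
\[
D_h(t)=\frac{W(0)}q\sum_{k=0}^{q-1}S(k)+\OO\Bigl(\frac1{hq}\Bigr)+\OO_P(hq\,\ell\log\ell),
\]
and both remainders are $o_P(\ell)$. For $1\le k<q$ we have $|kt-kp/q|<1/q$, so no integer separates $kt$ from $kp/q$. Hence $\saw{kt}=\saw{kp/q}+\OO(1/q)$, and
\[
\frac1q\sum_{k=0}^{q-1}S(k)=\sum_{k=1}^{q-1}\Bigl(1-\frac kq\Bigr)\saw{kt}=-\mathfrak s(p,q)+\OO(1).
\]
Let $m_0=\lfloor12\ell\log2/\pi^2\rfloor$. By (F3), $|m-m_0|\le\ell^{2/3}$ with probability tending to one, and the partial quotients in this range of indices have sum $o_P(\ell)$. With (F1) we arrive at
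\begin{equation}\label{eq:alternating}
D_h(t)=\frac{W(0)}{12}\sum_{j\le m_0}(-1)^ja_j+o_P(\ell).
\end{equation}

\emph{Step 2: the alternating sum.} Divide the indices into blocks of even length $B\sim m_0^{1/2}$, each preceded by a gap of length about $m_0^{1/4}$. The $\OO(m_0^{3/4})$ indices outside complete blocks contribute $o_P(m_0)$. Fix $u\ne0$ and put $\zeta_j=\exp\{\mathrm iu(-1)^ja_j/m_0\}-1$. By (F2) we have $\Exp|\zeta_j|=\OO(\log m_0/m_0)$, and a product of $k$ distinct $|\zeta_j|$ has expectation at most $(C\,\Exp|\zeta_1|)^k$. Imaginary parts cancel between even and odd indices. Under the Gauss measure, a block thus satisfies
\begin{align*}
\Exp\prod_j(1+\zeta_j)&=1-B\,\Exp\{1-\cos(ua_1/m_0)\}+\OO(B^2\log^2m_0/m_0^2)\\
&=1-\frac B{m_0}\Bigl(\frac{\pi|u|}{2\log2}+o(1)\Bigr).
\end{align*}
Again by (F2), treating the blocks as independent of each other and of the conditioning event changes the characteristic function by $o(1)$. So $m_0^{-1}\sum_{j\le m_0}(-1)^ja_j$ converges in law to $\pi\,\mathcal C/(2\log2)$. In \eqref{eq:alternating} this gives the scale
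\[
\frac{W(0)}{12}\cdot\frac{12\log2}{\pi^2}\cdot\frac{\pi}{2\log2}=\nu. \qedhere
\]
\end{proof}

To prove the theorem, let $\delta_n=n^{-1/2}$ if $\mu<\infty$ and $\delta_n=h^2\log(1/h)$ otherwise. In both cases $h^2=o(\delta_n)$. Fix $v$ and put $t=\beta+v\delta_n$, which is almost surely irrational. Then $\betah\le t$ exactly when $\tauh(t)<0$. Proposition~\ref{prop:expansion} and Lemma~\ref{lem:sampling}, both uniform in $\beta$, give
\[
\frac{\beta\,\tauh(t)}{\delta_n}=-\gamma v+\frac{h^2D_h(t)}{\delta_n}+\frac{\beta\sigma Z_n}{\sqrt n\,\delta_n}+o_P(1).
\]
The law of $t$ converges in total variation to that of $\beta$, and $Z_n$ is independent of $\beta$. By Lemma~\ref{lem:cauchy}, the triple $(\beta,D_h(t)/\log(1/h),Z_n)$ converges in law to $(\beta,\nu\,\mathcal C,Z)$. This proves statements 1 and 2. Statement 3 follows from \eqref{eq:coverage}, since $m_+=\sqrt n\,h^2\{D_h(\beta)+\OO(1)\}/(\beta\sigma)$ almost surely. \qed

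\section{Proof of Theorem~\ref{thm:dither}}

The samples have total size at most $3n$. Any order statistic of the absolute slopes, and the variance estimate, can be computed in $\OO(n\log(n))$ expected time and linear space \citep{raymaekers2022}. This proves statement 1.

For the other statements we need a quantitative form of the quantizing theorem. Call a function \emph{band-limited} if it is bounded and continuous, and its Fourier transform is supported in $[-\pi/h,\pi/h]$. Let $e_h(F)$ be the uniform distance from $F$ to the band-limited functions.

\begin{lemma}\label{lem:alias}
Let $X$ have a continuous distribution function $F$. Let $N$ be the noise added to either coordinate in \eqref{eq:dither}, let $U_0$ be uniform on $[-1/2,1/2]$, and let these variables be independent. Then
\[
\sup_x\bigl|\Prob([X]_h+N\le x)-\Prob(X+hU_0+N\le x)\bigr|\le2e_h(F).
\]
\end{lemma}

\begin{proof}
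The density $K$ of $hU_0+N$ is band-limited and decays like $|x|^{-4}$. With $u_k=h(k+1/2)$, the two probabilities are
\[
h\sum_kF(u_k)K(x-u_k)\qquad\text{and}\qquad\int F(u)K(x-u)\,du .
\]
If $F_0$ is band-limited, the Fourier transform of $F_0(u)K(x-u)$ is continuous and supported in $[-2\pi/h,2\pi/h]$. It thus vanishes at all nonzero multiples of $2\pi/h$. By Poisson summation, the sum and the integral agree when $F$ is replaced by $F_0$. Both are averages with total weight one, so each changes by at most $\|F-F_0\|_\infty$ under this replacement.
\end{proof}

Convolve $F$ with a Schwartz kernel at scale $h$ whose Fourier transform equals one near zero and is supported in $[-\pi/h,\pi/h]$. Taylor's formula then gives Jackson's bound $e_h(F)\le Ch^{s+1}\|F^{(s+1)}\|_\infty$. If $F$ is normal with standard deviation at least $\varsigma$, truncating its Fourier inversion integral gives
\[
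e_h(F)\le\frac1\pi\int_{\pi/h}^\infty e^{-\varsigma^2u^2/2}\,\frac{du}u\le C\exp\{-\pi^2\varsigma^2/(2h^2)\}.
\]

\emph{Step 1: rounding becomes additive noise.} Fix $b\in J^+$. Let $P_b$ be the law of a dithered observation. Let $Q_b$ be the law obtained when, in each coordinate, rounding is replaced by the addition of an independent copy of $hU_0$. We claim that $|P_b(A)-Q_b(A)|\le C\varepsilon_h$ for every convex set $A$.

Make the replacement in the first coordinate, conditionally on $Y$ and on the noise in the second. The sections of $A$ are intervals. Lemma~\ref{lem:alias}, applied to the conditional law of $X$, bounds the change by
\[
Ch^{s+1}\int\sup_x|\partial_x^sf_\beta(x,y)|\,dy\le Ch^{s+1}.
\]
Then make the replacement in the second coordinate, conditionally on $X$ and on the noise in the first. For normal errors we condition on the specimen as well and use the second bound on $e_h$. This proves the claim.

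When one observation is fixed, the kernel equals $-1$ on two convex wedges and $+1$ almost everywhere else. Let $\tau_{h,b}$ and $\bar\tau_b$ be its expectations under $P_b\otimes P_b$ and $Q_b\otimes Q_b$. Changing one factor at a time gives $|\tau_{h,b}-\bar\tau_b|\le C\varepsilon_h$.

\emph{Step 2: the symmetry is restored.} Under $Q_\beta$, the total noise added to $X$ is
\[
hU_0+(h/\beta)U+h\max(1,1/\beta)V,
\]
and the total noise added to $X'=(Y-\alpha)/\beta$ is
\[
(h/\beta)U_0'+hU'+h\max(1,1/\beta)V'.
\]
These variables are independent and have the same law. The noisy pair is therefore exchangeable, and $\bar\tau_\beta(\beta)=0$.

Let $N_b\in\mathbb{R}^2$ be the difference of the total noise vectors of two observations. It is independent of $(\Delta X,\Delta Y)$, with $\Exp|N_b|^2\le Ch^2$ and $\Exp|N_b-N_\beta|\le Ch|b-\beta|$. As $\int|\nabla g_\beta|\le C$, we obtain $|\bar\tau_b-\bar\tau_\beta|\le Ch|b-\beta|$. Differentiating in $t$ and using the bound on $\nabla g_\beta$, we also obtain
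\begin{align*}
|\bar\tau_\beta'(t)-\tau'(t)|&\le2\sum_\pm\int|u|\;\Exp\bigl|g_\beta((u,\pm tu)-N_\beta)-g_\beta(u,\pm tu)\bigr|\,du\\
&\le C\,\Exp\{|N_\beta|(1+|N_\beta|)\}\le Ch .
\end{align*}
Together with Step 1, this shows that for all $t,b\in J^+$
\begin{equation}\label{eq:dithered}
|\tau_{h,b}(t)-\tau(t)|\le C\bigl(h|t-\beta|+h|b-\beta|+\varepsilon_h\bigr).
\end{equation}

\emph{Step 3: the pilots converge.} Let $R_j$ be the supremum in statement 1 of Lemma~\ref{lem:sampling} for the first $n_j$ observations. Suppose that $b_j>\beta$. For $\beta<t<b_j$ the statistic of round $j$ is nonnegative at $t$, so that
\[
0\le-c(t-\beta)+C\bigl(h(t-\beta)+h|b_{j-1}-\beta|+\varepsilon_h\bigr)+R_j .
\]
The case $b_j<\beta$ is symmetric. For $h$ below a constant, it follows that
\[
|b_j-\beta|\le\tfrac12|b_{j-1}-\beta|+C(\varepsilon_h+R_j).
\]
Since $\Exp R_j\le C2^{-j/2}$, iteration gives $\Exp|b_j-\beta|\le C(2^{-j/2}+\varepsilon_h)$. This is statement 2. For larger $h$ the statement is trivial, because $\betad\in J^+$.

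\emph{Step 4: inference.} If $\sqrt n\,\varepsilon_h\to0$, then $h\to0$ and $b_{M-1}-\beta=\OO_P(n^{-1/2})$. By \eqref{eq:derivative}, \eqref{eq:dithered} and Lemma~\ref{lem:sampling}, the statistic of the last round satisfies, for every fixed $v$,
\[
\sqrt n\,\tauh_\bullet(\beta+v/\sqrt n)=\sigma Z_n-\gamma v/\beta+o_P(1).
\]
Monotonicity then gives $\sqrt n\{T(a)-\beta\}=\beta\sigma(Z_n-a)/\gamma+o_P(1)$ for every $a$. In particular, the last projection onto $J^+$ is inactive with probability tending to one. By statement 3 of Lemma~\ref{lem:sampling},
\[
\sqrt n(\betad-\beta)=\frac{\beta\sigma}\gamma Z_n+o_P(1),\qquad
\sqrt n(I_\pm-\beta)=\frac{\beta\sigma}\gamma(Z_n\pm z)+o_P(1).
\]
The same argument gives the same expansions for the exact data. All bounds are uniform, so statement 3 follows. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\tilde X$, $\xi$ and $\xi'$ be independent, with a common even $C^\infty$ density supported in $[-1/2,1/2]$. Let $f_0$ be the density of $(X,X')=(\tilde X+\xi,\tilde X+\xi')$. We take $L$ so large that $f_0$ and the normal density of Section~\ref{sec:example} with $r=1/2$ satisfy the bounds defining $\FF_s$ with $L/2$.

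Fix a fraction $\beta_0=p/q$ in the interior of $J$, and choose $\alpha$ such that $(h/2-\alpha)/\beta_0=h/2+h/(2p)$. The first model is $(X,\alpha+\beta_0X')$. Its two recorded values change where, respectively,
\[
X\in A=\frac h2+h\mathbb Z\qquad\text{and}\qquad X'\in A'=\frac h2+\frac h{2p}+\frac{hq}p\mathbb Z .
\]
The function $\chi(x)=\sin^2\{\pi p(x-h/2)/h\}$ equals 0 on $A$ and 1 on $A'$. Let $\varphi$ be a fixed smooth function of compact support with $\varphi(x)=x$ for $|x|\le1+1/\beta_0$. For a small constant $c_1>0$, put
\[
\delta=c_1h^{s+1},\qquad G(x)=x-\delta\,\varphi(x)\chi(x),\qquad\beta_1=\beta_0/(1-\delta).
\]
The derivatives of $G(x)-x$ of orders $0,\ldots,s+1$ are $\OO(c_1)$, uniformly in $h\le1$. Hence $G$ is an increasing diffeomorphism, and the same bounds hold for $G^{-1}(x)-x$.

The second model is $(G(X),\alpha+\beta_1G(X'))$. Given $\tilde X$, the variables $G(X)$ and $G(X')$ are independent and identically distributed. So this is again a Passing--Bablok model, with true value $\Exp[G(X)\mid\tilde X]$ and slope $\beta_1$. Its density in the sense of \eqref{eq:model} is
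\[
f_1(x,x')=f_0\bigl(G^{-1}(x),G^{-1}(x')\bigr)\,(G^{-1})'(x)\,(G^{-1})'(x').
\]
It is supported in $[-2,2]^2$, and its derivatives up to order $s$ differ from those of $f_0$ by $\OO(c_1)$. Thus $f_1\in\FF_s$ and $\beta_1\in J$ when $c_1$ is small.

The increasing map $G$ fixes every point of $A$, so $[G(X)]_h=[X]_h$. The increasing map $G/(1-\delta)$ fixes every point of $A'$ with $|x|\le1+1/\beta_0$. These include the endpoints of all cells of $A'$ which meet $[-1,1]$, so $[\alpha+\beta_1G(X')]_h=[\alpha+\beta_0X']_h$. The two models therefore produce the same rounded data, while $\beta_1-\beta_0\ge\beta_0c_1h^{s+1}$. By the triangle inequality, every estimator has risk at least half this distance in one of them.

For the term $n^{-1/2}$, take the normal density and two slopes in $J$ at distance $cn^{-1/2}$. The Kullback--Leibler divergence between the exact samples is bounded, and rounding cannot increase it. Le Cam's two-point argument gives a risk of order at least $n^{-1/2}$. The two lower bounds combine to the stated one.

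Finally, suppose that $\check\beta$ agrees uniformly with the unrounded ePB estimate up to $o_P(n^{-1/2})$, and that $\sqrt n\,h^{s+1}$ stays away from zero along a subsequence. The unrounded estimate is asymptotically normal and centered at the true slope, uniformly over $\FF_s$. Hence $\Prob(\check\beta\le\beta_1)\to1/2$ in the second model, whereas in the first its lower limit along the subsequence exceeds $1/2$. The two probabilities are equal, which is a contradiction. \qed

\end{document}
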